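# The evaluation complexity of multiobjective descent without function values

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the cost of smooth nonconvex multiobjective descent when the objectives are never evaluated. The task is to find an $\varepsilon$-approximate Pareto critical point that is no worse than the starting point in any of the $m$ objectives. The unit of cost is the gradient of one weighted sum of the objectives, so a Jacobian costs $m$ units. Let $T=L\Delta/\varepsilon^2$, where $L$ is a known Lipschitz constant of the gradients and $\Delta$ is a known bound on the decrease attainable in all objectives at once. For $T$ above an absolute constant, failure probability $\rho\le 1/20$ and unrestricted dimension, we prove that the optimal cost is

$$\Theta\Big(T+m\,T^{2/3}\min\{T,\log(m/\rho)\}^{1/3}\Big),$$

with absolute constants. Deterministic methods ($\rho=0$) thus need the equivalent of $\Theta(\varepsilon^{-2})$ Jacobians. For fixed $m$ and $\rho>0$, a new randomized method needs only $\mathcal O(\varepsilon^{-4/3})$ Jacobians and $\mathcal O(\varepsilon^{-2})$ weighted gradients. If the objective vector can also be evaluated at unit cost, a deterministic line-search-free method needs a single Jacobian and $\mathcal O(T\log m)$ further evaluations. This is optimal among deterministic methods up to the logarithm.

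**Keywords:** Multiobjective optimization; objective-function-free methods; oracle complexity; randomized methods; Pareto criticality.

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)),\qquad m\ge2,\tag{1}$$

in which every $F_j$, $j\in\mathcal J:=\{1,\dots,m\}$, has an $L$-Lipschitz gradient and need not be convex. Writing $J(x)$ for the $m\times n$ Jacobian of $F$, we therefore have

$$\|F(x+v)-F(x)-J(x)v\|_\infty\le \tfrac L2\|v\|^2,\qquad\forall x,v\in\mathbb R^n.\tag{2}$$

Our only other assumption is that the starting point $x^0$ satisfies

$$u_0(x^0):=\sup_{x\in\mathbb R^n}\min_{j\in\mathcal J}\{F_j(x^0)-F_j(x)\}\le\Delta.\tag{3}$$

This holds as soon as $F_j(x^0)-\inf F_j\le\Delta$ for one index $j$. Given $\varepsilon>0$, we set $T:=L\Delta/\varepsilon^2$ and call $x$ an *$\varepsilon$-solution* if

$$\|d_{SD}(x)\|\le\varepsilon\qquad\text{and}\qquad F(x)\le F(x^0),\tag{4}$$

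where $d_{SD}$ is the multiobjective steepest descent direction. The second condition is what descent methods offer over scalarization. Without it, one could minimize any single objective known to be bounded below and ignore the others.

The steepest descent method of Fliege and Svaiter [9] finds an $\varepsilon$-solution in $\mathcal O(T)$ iterations; see [10]. Each iteration requires a Jacobian. When the objectives share one computation, such as a PDE solve or a neural network, one adjoint solve or reverse sweep gives the *weighted gradient* $J(x)^\top\lambda$ for any chosen $\lambda\in\mathbb R^m$. Its cost is a small multiple of the cost of $F(x)$, whereas a Jacobian takes $m$ sweeps [13]. We therefore count one *evaluation* for each weighted gradient and for each value of $F$. Steepest descent uses $\mathcal O(mT)$ evaluations.

Gonçalves, Grapiglia and Melo [12] recently proposed an adaptive multiobjective gradient (AMG) method that never evaluates $F$, and argued that this feature is especially valuable when there are several objectives. A related method appears in [7]. Both compute a Jacobian at every iteration. The methods in [19, 20] and the fast variant in [23] use few gradients per iteration, but they rely on function values, and their guarantees concern criticality rather than (4). The lower bounds in [21] are lifted from the scalar case and do not grow with $m$. These works leave open whether a method without function values needs a Jacobian at every iteration, and how much it loses by giving up those values.

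We answer both questions. Our main result (Theorem 11) is that the optimal number of evaluations without function values is

$$\Theta\Big(T+m\,T^{2/3}\min\{T,\log(m/\rho)\}^{1/3}\Big),$$

where $\rho\in[0,1/20]$ is the permitted failure probability. Here and in the table below, $L$ and $\Delta$ are known, $T$ exceeds an absolute constant, and the worst case is taken over all dimensions.

| Function values | Methods | Number of evaluations |
|---|---|---|
| not used | deterministic | $\Theta(mT)$ |
| not used | randomized ($\rho=1/20$, $T\ge\log m$) | $\Theta(T+mT^{2/3}\log^{1/3}m)$ |
| used | deterministic | between $\Omega(m+T)$ and $m+\mathcal O(T\log m)$ |

For $m=T$, the three costs are $T^2$, $T^{5/3}$ and $T$, up to logarithms. Giving up function values can thus increase the cost by a polynomial factor, and randomization recovers only part of the loss. The first row remains valid when only criticality is required (Proposition 12). Hence the conservative AMG method has the best dependence on $m$ and $\varepsilon$ among deterministic methods without function values.

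The upper bounds require no bound on the gradients. They count evaluations rather than arithmetic, and they give a saving only when a weighted gradient is cheaper than a Jacobian. The lower bounds also apply when components are charged separately, as in [12].

Several ingredients come from earlier work. Both of our methods use the log-sum-exp function, as does smooth Tchebycheff scalarization [18]. The randomized method combines the reuse of old derivatives, as in [8], with the sampled exponential weights of label efficient prediction [4]. Its exponent reflects the optimal rate of randomized quadrature [1, 16]. For a single objective of one variable, Chewi, Bubeck and Salim [6] showed that randomization and function values each reduce the cost of finding stationary points. Our second method uses Broyden's update [2] and a second-order correction modeled on [5]. Its alternation between making progress and learning a matrix is close to the approach to matrix games in [14].

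Section 2 fixes the model and collects auxiliary results. The two methods are stated in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds and the main theorem, and Section 6 concludes.

## 2 Preliminaries

We denote by $\mathcal S$ the unit simplex of $\mathbb R^m$ and by $\mathbf 1$ a vector of ones. Inequalities between vectors and squares of vectors are understood componentwise. By the dual description of the steepest descent direction [9],

$$\|d_{SD}(x)\|=\min_{\lambda\in\mathcal S}\|J(x)^\top\lambda\|.\tag{5}$$

The Cauchy–Schwarz inequality then gives

$$J(x)v=2\varepsilon\mathbf 1\ \text{ and }\ \|v\|\le\sqrt2\quad\Longrightarrow\quad\|d_{SD}(x)\|>\varepsilon.\tag{6}$$

Let $\psi(x):=\max_{j}\{F_j(x)-F_j(x^0)\}$, so that $\inf\psi=-u_0(x^0)$.

A *method* is told $m,n,x^0,L,\Delta$ and $\varepsilon$. It chooses each query, and its output, as a measurable function of the earlier answers and a random seed. It is *function-free* if all its queries are weighted gradients. It has *budget* $W$ if it never makes more than $W$ evaluations. An *instance* is a problem (1) with $L$-Lipschitz gradients that satisfies (3).

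For $z\in\mathbb R^m$ and $\tau>0$, define

$$\phi_\tau(z):=\tau\log\sum_{j}e^{z_j/\tau},\qquad\phi_0(z):=\max_j z_j.$$

With $p:=\nabla\phi_\tau(z)\in\mathcal S$, let

$$Q(w):=\phi_\tau(z+w)-\phi_\tau(z)=\tau\log\sum_jp_je^{w_j/\tau},\qquad\Pi w:=w-\langle p,w\rangle\mathbf 1.\tag{7}$$

The function $Q$ is convex and nondecreasing, and $Q(w+t\mathbf 1)=Q(w)+t$. The next lemma lists the other properties we need.

**Lemma 1** The following statements hold:

(a) $\max_jz_j\le\phi_\tau(z)\le\phi_{\tau'}(z)+(\tau-\tau')\log m$ for $0\le\tau'\le\tau$;

(b) if $\langle p,w\rangle=0$, then $Q(w)\le\|w\|_\infty^2/(2\tau)$;

(c) if $\|w\|_\infty\le\tau$ and $V:=\langle p,w^2\rangle/\tau$, then $Q(\Pi w)\le V$ and $Q(-w^2/\tau)\le-V/2$.

*Proof* The first inequality in (a) is clear. The quantity $\phi_\tau(z)-\tau\log m$ is the logarithm of the power mean of order $1/\tau$ of the numbers $e^{z_j}$. It is thus nonincreasing in $\tau$, which gives the second. Item (b) is Hoeffding's lemma. For (c), combine $\log(1+t)\le t$ with $e^t\le1+t+t^2$ on $[-1,1]$ and with $e^{-t}\le1-t/2$ on $[0,1]$. □

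We close with four known probabilistic inequalities. In (b) and (c), $\sigma$ is a vector of independent uniform signs.

**Lemma 2**

(a) (Freedman [11].) Let $(Y_k)$ be a martingale with $Y_0=0$, with increments bounded by $\beta$ in absolute value, and with conditional variances summing to at most $\nu$. Then, for $t>0$,
$$\mathbb P\big(\max_k|Y_k|\ge t\big)\le2\exp\Big(-\frac{t^2}{2(\nu+\beta t)}\Big).$$

(b) (Sudakov minoration for Bernoulli processes [22].) Suppose that $a^1,\dots,a^P$ have entries bounded by $\beta$ in absolute value and pairwise Euclidean distances at least $\alpha$. Then, for an absolute constant $c>0$,
$$\mathbb E\max_i\langle\sigma,a^i\rangle\ge c\min\{\alpha\sqrt{\log P},\ \alpha^2/\beta\}.$$

(c) (Khinchin–Kahane inequality [17].) For every matrix $A$, $\ \mathbb E\|A^\top\sigma\|_\infty^2\le2\big(\mathbb E\|A^\top\sigma\|_\infty\big)^2$.

(d) (Paley–Zygmund.) If $Y\ge0$, $0<\mathbb EY^2<\infty$ and $t\in[0,1]$, then $\mathbb P(Y\ge t\,\mathbb EY)\ge(1-t)^2(\mathbb EY)^2/\mathbb EY^2$.

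## 3 Two multiobjective descent methods with few Jacobians

Both methods keep a matrix $B$ in place of $J(x)$ and a vector $z$ in place of $F(x)-F(x^0)$. They share the following *model step*. Given $(x,z,B,\tau,h)$, take $p$ and $Q$ as in (7), evaluate the single weighted gradient $J(x)^\top p$, and compute

$$\tilde B:=B+\mathbf 1\,p^\top(J(x)-B),\qquad d\in\operatorname*{argmin}_{\|v\|\le h}Q(\tilde Bv),\qquad q:=Q(\tilde Bd),\qquad\lambda:=\nabla Q(\tilde Bd)\in\mathcal S.\tag{8}$$

The subproblem is convex and involves only known data; we assume that it is solved exactly. The error of the corrected matrix $\tilde B$ satisfies

$$E:=J(x)-\tilde B=\Pi\,(J(x)-B),\qquad p^\top E=0.\tag{9}$$

We state the function-free method first.

**Algorithm 1: Randomized function-free method.**

(0) Take $x^0$, $L$, $\varepsilon$, $\rho\in(0,1/20]$ and an integer $N\ge1$. Define
$$h:=\frac{\varepsilon}{8L},\quad\gamma:=Lh^2,\quad\Lambda:=\log\frac m\rho,\quad\tau_k:=\frac{k\gamma}{\Lambda},\quad a_k:=\left\lfloor\frac13\Big(\frac{k^2}{\Lambda N}\Big)^{1/3}\right\rfloor.$$
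Set $z^0:=0$ and $k\leftarrow1$.

(1) If $k=1$ or $k-l>a_k$, set $B\leftarrow J(x^{k-1})$ and $l\leftarrow k$.

(2) Perform the model step for $(x^{k-1},z^{k-1},B,\tau_k,h)$. If $q>-7\gamma$, return $x^{k-1}$.

(3) Independently of the past, let $\xi_k:=a_k+1$ with probability $\pi_k:=1/(a_k+1)$, and $\xi_k:=0$ otherwise. If $\xi_1+\dots+\xi_k>2k$, stop with failure.

(4) Evaluating $J(x^{k-1})$ only if $\xi_k\neq0$, set
$$x^k:=x^{k-1}+\tfrac12d,\qquad z^k:=z^{k-1}+\tfrac12\big(\tilde Bd+\xi_kEd\big).\tag{10}$$
If $k=N$, stop with failure. Otherwise increase $k$ by one and go to Step (1).

**Remark 1** (a) Since $\mathbb E\xi_k=1$, the increment of $z$ is an unbiased estimate of $J(x^{k-1})(x^k-x^{k-1})$. The method thus integrates the objectives along its own path.

(b) The rows of $E$ may have norm of order $a_k\varepsilon$, far above the tolerance, so a single step may increase some objectives. What is controlled is the accumulated change in each objective.

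The second method evaluates $F$. It needs neither $L$ nor $\Delta$.

**Algorithm 2: Adaptive method with one Jacobian.**

(0) Take $x^0$, $\varepsilon$ and $M_0>0$. Evaluate $F(x^0)$ and $J(x^0)$. Set $\ell:=2+\log m$ and $M\leftarrow M_0$.

(1) Begin a run: set $h:=\varepsilon/(16\ell M)$, $\gamma:=2\ell Mh^2$, $B\leftarrow J(x^0)$, $s^0:=0$, $z^0:=0$ and $k\leftarrow1$. In this run, $\tau_i:=iMh^2$ for $i\ge0$.

(2) Perform the model step for $(x^{k-1},z^{k-1},B,\tau_k,h)$.

(3) If $q\le-5\gamma$, set $v:=d$. Otherwise evaluate $g:=J(x^{k-1})^\top\lambda$. Return $x^{k-1}$ if $\|g\|\le\varepsilon$; if not, set $v:=hr/\|r\|$, where $r:=g-\tilde B^\top\lambda$.

(4) Compute $e^k:=F(x^{k-1}+v)-F(x^{k-1})-Bv$ and $V:=\langle p,(e^k)^2\rangle/\tau_k$. Set $x^k:=x^{k-1}+v/2$ if $V<2\gamma$, and $x^k:=x^{k-1}$ otherwise. Update
$$B\leftarrow B+\frac{e^kv^\top}{h^2},\qquad s^k:=s^{k-1}+\frac{(e^k)^2}{\tau_k},\qquad z^k:=F(x^k)-F(x^0)-s^k.$$

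(5) If $\psi(x^k)>-k\gamma/2$, double $M$ and go to Step (1). Otherwise increase $k$ by one and go to Step (2).

**Remark 2** (a) When the model predicts badly, the method stays in place, and the growth of $s^k$ lowers $\phi_{\tau_k}(z^k)$. Broyden's update limits how large $s^k$ can become.

(b) In both algorithms, $\varepsilon h=8\gamma$.

## 4 Evaluation-complexity analysis

We begin with the property of the model step on which both methods rest. When the model error is small as measured by $Q$, the step either lowers $\phi_\tau$ or certifies approximate criticality.

**Lemma 3** In the notation of (8) and (9):

(a) $Q\big(\tfrac12(\tilde Bd+w)\big)\le\tfrac12\big(q+Q(w)\big)$ for every $w\in\mathbb R^m$;

(b) if $\langle E^\top\lambda,v\rangle=h\|E^\top\lambda\|$, then $h\|J(x)^\top\lambda\|\le Q(Ev)-q$.

*Proof* Item (a) is the convexity of $Q$. The optimality condition for $d$ is $\langle\tilde B^\top\lambda,d\rangle=-h\|\tilde B^\top\lambda\|$. Hence, by convexity again,
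$$Q(Ev)\ge q+\langle\lambda,Ev-\tilde Bd\rangle=q+h\|E^\top\lambda\|+h\|\tilde B^\top\lambda\|\ge q+h\|J(x)^\top\lambda\|.\qquad\square$$

### 4.1 The function-free method

Since $a_k$ is a nonnegative integer and $k\le N$, the parameters of Algorithm 1 satisfy

$$a_k\le a_k^2\le a_k^3\le\frac{k^2}{27\Lambda N},\qquad(a_k+1)a_k^2\,\gamma\le2a_k^3\gamma\le\tau_k.\tag{11}$$

The next lemma holds for every outcome of the random choices.

**Lemma 4** At iteration $k$ of Algorithm 1,
$$\|Ev\|_\infty\le a_k\gamma\qquad\text{whenever }\|v\|\le h.\tag{12}$$
Any returned point $x$ satisfies $\|d_{SD}(x)\|\le\varepsilon$, and every generated $z^k$ satisfies $z^k\le-2k\gamma\mathbf 1$.

*Proof* After Step (1), we have $B=J(x^{l-1})$ with $k-l\le a_k$. Each step has length at most $h/2$, so the rows of $J(x^{k-1})-B$ have norm at most $a_kLh/2$. By (9), the rows of $E$ have norm at most $a_kLh$. This proves (12).

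Choose $v$ with $\|v\|\le h$ as in Lemma 3(b). By Lemma 1(b), (9), (11) and (12), we have $Q(Ev)\le\gamma/2$. If the method returns at iteration $k$, it follows that $h\|J(x^{k-1})^\top\lambda\|\le8\gamma=\varepsilon h$, and (5) gives the second claim.

Suppose now that $z^k$ is generated, so that $q\le-7\gamma$. Since $\xi_k^2=(a_k+1)\xi_k$, the same estimates give
$$Q(\xi_kEd)\le\frac{\xi_k(a_k+1)a_k^2\gamma^2}{2\tau_k}\le\frac{\xi_k\gamma}{2}.$$
Moreover, $(\tau_k-\tau_{k-1})\log m\le\gamma$. Lemmas 3(a) and 1(a) therefore yield
$$\phi_{\tau_k}(z^k)\le\phi_{\tau_k}(z^{k-1})-\frac{7\gamma}2+\frac{\xi_k\gamma}4\le\phi_{\tau_{k-1}}(z^{k-1})-\frac{5\gamma}2+\frac{\xi_k\gamma}4.$$
Summing, and using $\phi_0(z^0)=0$ and $\xi_1+\dots+\xi_k\le2k$, we obtain $\phi_{\tau_k}(z^k)\le-2k\gamma$. □

We next show that, with high probability, $z^k$ does not underestimate the change in any objective by much.

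**Lemma 5** With probability at least $1-\rho$, Algorithm 1 does not stop in Step (3), and all its iterates satisfy
$$F(x^k)-F(x^0)\le z^k+k\gamma\mathbf 1.$$

*Proof* Whenever $\xi_k$ is drawn, define
$$X_{k,0}:=\xi_k-1,\qquad X_{k,j}:=(1-\xi_k)(Ed)_j/\gamma,\quad j\in\mathcal J.$$
For the remaining $k\le N$, set these variables to zero. The vector $Ed$ is determined before $\xi_k$ is drawn. The variable $\xi_k-1$ has mean zero, variance $a_k$ and absolute value at most $a_k$. By (11) and (12), the $X_{k,j}$ are martingale differences whose absolute values and conditional variances are at most $a_k^3$.

Let $Y_{k,j}:=\sum_{i\le k}X_{i,j}/i$. By (11), Lemma 2(a) applies to each of these $m+1$ martingales with $\beta=\nu=1/(27\Lambda)$. Hence $|Y_{k,j}|<1/2$ for all $k$ and $j$, except with probability at most $2(m+1)e^{-2\Lambda}\le\rho$. On this event,
$$\sum_{i\le k}X_{i,j}=kY_{k,j}-\sum_{i<k}Y_{i,j}\le k.$$
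For $j=0$, this shows that the method does not stop in Step (3). For $j\in\mathcal J$, relations (2), (9) and (10) give
$$F_j(x^k)-F_j(x^0)-z_j^k\le\frac\gamma2\sum_{i\le k}X_{i,j}+\frac{k\gamma}8\le k\gamma.\qquad\square$$

These two lemmas lead to the complexity bound for Algorithm 1.

**Theorem 6** *Algorithm 1 evaluates at most $N$ weighted gradients and at most*
$$27\,N^{2/3}\min\{N,\log(m/\rho)\}^{1/3}$$
*Jacobians. If (3) holds and $N>64T$, it returns an $\varepsilon$-solution with probability at least $1-\rho$.*

*Proof* On the event of Lemma 5, Lemma 4 gives $\psi(x^k)\le-k\gamma$ for every iterate. If $N>64T$, then $N\gamma>\Delta$, so $x^N$ cannot be generated. The method therefore returns a point in Step (2), and this point satisfies (4).

It remains to count Jacobians. The sequence $\pi_k$ is nonincreasing, $\pi_1=1$, and $\pi_k\le\min\{1,\,3(\Lambda N)^{1/3}k^{-2/3}\}$. Thus
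$$\Sigma:=\sum_{k=1}^N\pi_k\le9N^{2/3}\min\{N,\Lambda\}^{1/3}.$$
If $l<k$ are consecutive iterations at which Step (1) renews $B$, then $\sum_{i=l+1}^k\pi_i\ge(k-l)\pi_k\ge1$. Step (1) therefore uses at most $\Sigma$ Jacobians. Step (4) uses $\sum_k\pi_k\xi_k$ Jacobians, where the sum runs over the iterations that reach this step. Over these iterations, the partial sums of $\xi_k-2$ are nonpositive. Summation by parts gives $\sum_k\pi_k\xi_k\le2\Sigma$. □

**Remark 3** If $\Delta$ is unknown, run the method with $N=2^i$ and failure parameter $\rho/(2i^2)$ for $i=1,2,\dots$, until it returns a point. With probability at least $1-\rho$, the event of Lemma 5 occurs in every run. An $\varepsilon$-solution is then returned no later than in the first run with $2^i>64T$.

### 4.2 The method with function values

Step (3) of Algorithm 2 is well defined. Indeed, $r=E^\top\lambda$, and if $r=0$ and $q>-5\gamma$, then Lemma 3(b) with $v=0$ gives $\|g\|<\varepsilon$.

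The following lemma bounds the prediction errors separately for each objective.

**Lemma 7** In any run of Algorithm 2 with $M\ge L$, we have, for all $k$ and $j$,
$$\sum_{i=1}^k(e^i_j)^2\le\tau_k^2\qquad\text{and}\qquad s_j^k\le2kMh^2.$$

*Proof* Fix $j$. Let $v^k$ be the vector chosen in Step (3), and let $b^k$ be row $j$ of $B$ after iteration $k$. Set
$$g^k:=\int_0^1\nabla F_j(x^{k-1}+tv^k)\,dt,\qquad g^0:=b^0=\nabla F_j(x^0).$$
Both $g^{k-1}$ and $g^k$ lie within $Lh/2$ of $\nabla F_j(x^{k-1})$, so $\|g^k-g^{k-1}\|\le Lh$. We have $e_j^k=\langle g^k-b^{k-1},v^k\rangle$, $\ b^k=b^{k-1}+e_j^kv^k/h^2$ and $\|v^k\|\le h$. Expanding the square gives
$$\|g^k-b^k\|^2\le\|g^k-b^{k-1}\|^2-(e_j^k)^2/h^2.$$
Define $R_k:=\big(\|g^k-b^k\|^2+\sum_{i\le k}(e_j^i)^2/h^2\big)^{1/2}$. By the triangle inequality,
$$R_k\le\Big(\big(\|g^{k-1}-b^{k-1}\|+Lh\big)^2+\sum_{i<k}(e_j^i)^2/h^2\Big)^{1/2}\le R_{k-1}+Lh.$$
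As $R_0=0$, we obtain $S_k:=\sum_{i\le k}(e_j^i)^2\le(kLh^2)^2\le\tau_k^2$. Finally, summation by parts gives
$$s_j^k=\frac1{Mh^2}\Big(\frac{S_k}k+\sum_{i<k}\frac{S_i}{i(i+1)}\Big)\le2kMh^2.\qquad\square$$

We can now show that the Jacobian at $x^0$ is the only one needed.

**Theorem 8** *Suppose that $u_0(x^0)<\infty$, and let $\bar L:=\max\{M_0,2L\}$. Algorithm 2 returns an $\varepsilon$-solution after a total of at most*
$$512\,(2+\log m)\frac{\bar L\,u_0(x^0)}{\varepsilon^2}+1+\log_2\frac{\bar L}{M_0}$$
*iterations. Besides $F(x^0)$ and $J(x^0)$, it uses at most two values of $F$ and two weighted gradients per iteration.*

*Proof* We first show that a run with $M\ge L$ is never restarted. In such a run, $Lh^2\le\gamma/4$, and $\|e^k\|_\infty\le\tau_k$ by Lemma 7. We claim that every iteration reaching Step (4) satisfies
$$\phi_{\tau_k}(z^k)\le\phi_{\tau_k}(z^{k-1})-\gamma.\tag{13}$$

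If $V\ge2\gamma$, then $z^k=z^{k-1}-(e^k)^2/\tau_k$, and (13) follows from Lemma 1(c).

Suppose that $V<2\gamma$. By (2) and (9), $Ev\le\Pi e^k+Lh^2\mathbf 1$, so Lemma 1(c) gives $Q(Ev)<9\gamma/4$. If $q>-5\gamma$, Lemma 3(b) would give $h\|g\|<8\gamma=\varepsilon h$, and the method would have returned in Step (3). Hence $q\le-5\gamma$ and $v=d$. By (2) and $s^k\ge s^{k-1}$,
$$z^k\le z^{k-1}+\tfrac12(\tilde Bd+Ed)+\tfrac18Lh^2\mathbf 1.$$
Lemma 3(a) bounds the change in $\phi_{\tau_k}$ by $-\frac52\gamma+\frac98\gamma+\frac1{32}\gamma<-\gamma$. This proves (13).

From (13) and Lemma 1(a), we get $\phi_{\tau_k}(z^k)\le k(Mh^2\log m-\gamma)$. With Lemma 7, this gives
$$\psi(x^k)\le\phi_{\tau_k}(z^k)+2kMh^2\le k(\ell Mh^2-\gamma)=-k\gamma/2.$$
The run is therefore never restarted, and $M\le\bar L$ throughout the algorithm.

In any run, if iteration $k$ passes Step (5) without a restart, then $k\gamma/2\le u_0(x^0)$. Since $\gamma=\varepsilon^2/(128\ell M)$, a run has at most $256\ell Mu_0(x^0)/\varepsilon^2+1$ iterations. Summing over $M=M_0,2M_0,\dots$ gives the stated bound. The returned point satisfies (4) by (5) and Steps (3) and (5). □

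## 5 Lower complexity bounds

The term $T$ in our lower bounds comes from the scalar case, by taking all objectives equal.

**Lemma 9** ([3]) There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$. Suppose that a method, possibly randomized and using function values, finds a point with $\|\nabla f(x)\|\le\varepsilon$ with probability greater than $1/2$, in every dimension and for every $f$ with $L$-Lipschitz gradient and $f(x^0)-\inf f\le\Delta$. Then its budget is at least $cT$.

### 5.1 Function-free methods

We will show that a function-free method must estimate about $m/2$ integrals at once. A weighted gradient reveals an exact linear combination of the integrands, so lower bounds for quadrature from point values do not apply directly. The next lemma handles such information.

A *row query* to an unknown matrix $Z\in[-1,1]^{b\times r}$ specifies an index $i$ and a vector $\mu\in\mathbb R^r$, and returns $\sum_j\mu_jZ_{ij}$.

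**Lemma 10** There is an absolute constant $c_0>0$ such that the following holds for all integers $b,r\ge1$ and all $\rho\in[0,1/20]$. If a randomized procedure makes at most $br/2$ adaptive row queries and outputs $\hat S\in\mathbb R^r$, then, for some $Z$,
$$\mathbb P\Big(\|\hat S-Z^\top\mathbf 1\|_\infty\ge c_0\sqrt{b\min\{b,\log(r/\rho)\}}\Big)>\rho.$$
For $\rho=0$, the logarithm is read as $+\infty$.

*Proof* Put $D:=br$, $k:=\lfloor D/2\rfloor$ and $\kappa:=2^{-16}$. The letter $c$ denotes positive absolute constants. Fix the random seed, and let $Z$ be uniform on $[-1,1]^{b\times r}$.

*Step 1: two matrices with the same answers.* By orthogonalizing within each row, dropping redundant queries and adding new ones, we may assume that there are exactly $k$ queries and that they are orthonormal in $\mathbb R^D$. Let $\eta\in\mathbb R^k$ be the vector of answers, so that $\|\eta\|\le\sqrt D$. The matrices producing $\eta$ form the intersection $C_\eta$ of the cube with an affine subspace of dimension $D-k$. Fubini's theorem, applied to one query at a time, shows that $\eta$ has density $2^{-D}\operatorname{vol}_{D-k}(C_\eta)$ and that $Z$ is uniform on $C_\eta$ given $\eta$.

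Given $\eta$, let $Z'$ be an independent copy of $Z$, and put $A:=Z-Z'$. Both matrices produce the same output, so, for every $t>0$,
$$\mathbb P\big(\|\hat S-Z^\top\mathbf 1\|_\infty\ge t\big)\ge\tfrac12\,\mathbb P\big(\|A^\top\mathbf 1\|_\infty\ge2t\big).$$
Every query involves one row, so $C_\eta$ is a product of sets, one for each row. Exchanging any rows of $Z$ with the corresponding rows of $Z'$ thus preserves their joint law. If $\sigma$ is a vector of $b$ independent uniform signs, independent of $A$, it follows that
$$\mathbb P\big(\|\hat S-Z^\top\mathbf 1\|_\infty\ge t\big)\ge\tfrac12\,\mathbb P\big(\|A^\top\sigma\|_\infty\ge2t\big).\tag{14}$$

*Step 2: a small-ball estimate.* Let $\omega_i$ be the volume of the ball of radius $\sqrt D$ in $\mathbb R^i$. Comparison with the Gaussian integral gives $\omega_i\le e^{D/2}(2\pi)^{i/2}$. Fix a matrix $A_0$. Given $\eta$ and $Z'$, the event $\|A-A_0\|_F\le\kappa\sqrt D$ has probability at most $\kappa^{D-k}\omega_{D-k}/\operatorname{vol}_{D-k}(C_\eta)$, where $\|\cdot\|_F$ is the Frobenius norm. Integrating against the density of $\eta$, and using $e^2\pi/2<12$, we obtain
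$$\mathbb P\big(\|A-A_0\|_F\le\kappa\sqrt D\big)\le2^{-D}\omega_k\,\omega_{D-k}\,\kappa^{D-k}\le(12\kappa)^{D/2}.\tag{15}$$

*Step 3: the dependence on $\rho$.* By (15) with $A_0=0$, with probability at least $15/16$ some column $a$ of $A$ satisfies $\|a\|^2>\kappa^2b$. Its entries lie in $[-2,2]$, so at least $b':=\lceil\kappa^2b/8\rceil$ of them have absolute value at least $\kappa/2$. Let
$$s:=\min\{b',\lfloor\log_{20}(1/\rho)\rfloor\}\ge1.$$
Partition $\{1,\dots,b\}$ into $s$ blocks, each containing at least $b'/(2s)$ of these entries.

Given $A$, the sum of $\sigma_ia_i$ over a block is symmetric and has variance $\nu\ge\kappa^2b'/(8s)$. Its fourth moment is at most $3\nu^2$. By Lemma 2(d), applied to its square, this sum is at least $\sqrt\nu/2$ with probability at least $3/32$. The blocks are independent, so $|\langle\sigma,a\rangle|\ge c\sqrt{bs}$ with probability at least $2(3/32)^s$. By (14),
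$$\mathbb P\Big(\|\hat S-Z^\top\mathbf 1\|_\infty\ge c\sqrt{b\min\{b,\log(1/\rho)\}}\Big)\ge\frac{15}{16}\Big(\frac3{32}\Big)^s>20^{-s}\ge\rho.\tag{16}$$

*Step 4: the dependence on $r$.* Suppose that $r\ge19$, and let $P:=\min\{\lfloor r/19\rfloor,2^b\}$. Call a family of columns *separated* if their pairwise distances exceed $\kappa\sqrt b/2$.

Assume that $A$ has no separated family of size $P+1$. Replace each column by a nearest member of a maximal separated family, and round the entries to multiples of $\kappa$. The result is a matrix $A_0$ with $\|A-A_0\|_F\le\kappa\sqrt D$, with entries in $\kappa\mathbb Z\cap[-2,2]$, and with at most $P$ distinct columns. There are at most $2^{19bP}P^r\le4^D$ such matrices. By (15), the assumed event has probability at most $(192\kappa)^{D/2}\le1/16$.

Outside this event, Lemma 2(b) gives $\mathbb E_\sigma\|A^\top\sigma\|_\infty\ge c\sqrt{b\min\{b,\log r\}}$. By Lemma 2(c) and (d), $\|A^\top\sigma\|_\infty$ is at least half of this mean with probability at least $1/8$. Hence (14) gives
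$$\mathbb P\Big(\|\hat S-Z^\top\mathbf 1\|_\infty\ge c\sqrt{b\min\{b,\log r\}}\Big)\ge\frac{15}{256}>\rho.\tag{17}$$

If $r\le1/\rho$, then $\log(r/\rho)\le2\log(1/\rho)$ and we use (16). Otherwise $r>20$ and $\log(r/\rho)\le2\log r$, and we use (17). Both bounds are uniform in the seed. Averaging over the seed and applying Fubini's theorem yields the required matrix $Z$. □

We are now in a position to prove the main result.

**Theorem 11** *There are absolute constants $c,C,T_0>0$ such that the following holds for all $m\ge2$, $T\ge T_0$ and $\rho\in[0,1/20]$. Let $W^*$ be the smallest budget of a function-free method that returns an $\varepsilon$-solution with probability at least $1-\rho$ on every instance, in every dimension. Then*
$$c\,\Phi\le W^*\le C\,\Phi,\qquad\Phi:=T+m\,T^{2/3}\min\{T,\log(m/\rho)\}^{1/3}.$$
*For $\rho=0$, the minimum equals $T$, and the upper bound is attained by a deterministic method.*

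*Proof* For $\rho>0$, the upper bound is Theorem 6 with $N=\lfloor64T\rfloor+1$. For $\rho=0$, use steepest descent with stepsize $1/L$. Each step lowers every objective by at least $\|d_{SD}\|^2/(2L)$, so $2T+1$ Jacobians suffice.

In view of Lemma 9, it remains to bound $W^*$ below by a multiple of the second term of $\Phi$. Consider a successful method with budget $W$, and assume $T\ge8$. Set
$$r:=\max\Big\{1,\Big\lfloor\frac{m-1}2\Big\rfloor\Big\}\ge\frac m4,\qquad b:=\max\Big\{1,\Big\lceil\frac{2W}r\Big\rceil\Big\},\qquad H:=\frac{\Delta}{4\varepsilon},\qquad w:=\frac Hb.$$
Define $\chi:\mathbb R\to\mathbb R$ by
$$\chi(0)=0,\qquad\chi'(t)=\min\big\{0,\,-2\varepsilon+\tfrac L2\max\{t-H,0\}\big\}.$$
Then $\inf\chi=-\Delta/2-4\varepsilon^2/L\ge-\Delta$. For $i\ge1$, let
$$\theta_i(t):=\max\big\{0,\ w/2-|t-(i-\tfrac12)w|\big\}.\tag{18}$$
This function is supported on $[(i-1)w,iw]$ and has integral $w^2/4$.

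Given $Z\in[-1,1]^{b\times r}$, put $K:=\sqrt r\,Lw/4$. For $j=1,\dots,r$ and $(t,y)\in\mathbb R\times\mathbb R^r$, define
$$\beta_j(t):=\frac L2\sum_{i=1}^bZ_{ij}\int_0^t\theta_i,\qquad F_j^\pm(t,y):=\chi(t)\pm\big(\beta_j(t)-Ky_j\big).$$
Let the remaining $m-2r$ objectives equal $\chi(t)$, and take $x^0=0$, so that $F(x^0)=0$. Both $\chi'$ and $\beta_j'$ are $L/2$-Lipschitz, and $\psi\ge\chi\ge-\Delta$. Hence this is an instance.

A weighted gradient at $(t,y)$ depends on $Z$ only through $\sum_j(\lambda_j^+-\lambda_j^-)\beta_j'(t)$, where $\lambda_j^\pm$ is the weight of $F_j^\pm$. At most one $\theta_i(t)$ is nonzero, so one row query determines the answer.

If $t\le H$, then $v:=-(1,\beta'(t)/K)$ satisfies the hypotheses of (6), because $|\beta_j'|\le Lw/4$. Every $\varepsilon$-solution $(t,y)$ therefore has $t>H$, and there $\beta(t)=\frac{Lw^2}8Z^\top\mathbf 1$. Even the weaker requirement $F(t,y)\le F(x^0)+\Delta\mathbf 1$ forces $\|\beta(t)-Ky\|_\infty\le2\Delta$. Consequently, $\hat S:=8Ky/(Lw^2)$ satisfies
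$$\|\hat S-Z^\top\mathbf 1\|_\infty\le\frac{16\Delta}{Lw^2}=\frac{256\,b^2}{T}.$$

For every $Z$, the method achieves this accuracy with probability at least $1-\rho$, using at most $W\le br/2$ row queries. Lemma 10 gives
$$256\,b^2/T\ge c_0\sqrt{b\min\{b,\log(r/\rho)\}}.$$
Since $r\ge m/4$ and $m/\rho\ge16$, we have $\log(r/\rho)\ge\frac12\log(m/\rho)$. Considering the two possible values of the minimum, we obtain
$$b\ge c_1T^{2/3}\min\{T,\log(m/\rho)\}^{1/3}$$
for an absolute constant $c_1>0$. If $T_0$ is large enough, this implies $b\ge2$. Then $W>r(b-1)/2\ge mb/16$, which completes the proof. □

**Remark 4** (a) The proof shows that the lower bound survives if each objective is allowed to increase by $\Delta$. For $m\ge3$, it also survives if one known objective is promised to satisfy $F_j(x^0)-\inf F_j\le\Delta$.

(b) A function-free method that stops almost surely cannot guarantee (4) with probability $19/20$ without a bound on $L$. To see this, take $n=1$ and all objectives equal to $\chi$. Among infinitely many disjoint subintervals of $(0,H)$, one is queried with probability less than $1/4$. Add to every objective a smooth upward step of height $2\Delta$ inside that subinterval. With probability greater than $1/2$, the method still returns some $t>H$, and this point is now worse than $x^0$.

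The analysis of AMG in [12] assumes that one unspecified objective is bounded below and asks only for criticality. The next result shows that deterministic methods need order $mT$ evaluations for that task as well. Its proof extends the one-dimensional construction of [6] to weighted gradients.

**Proposition 12** Let $n=1$, and consider a deterministic function-free method with budget $W\le m(T/16-2)$. There is an instance, with $F_j(x^0)-\inf F_j\le\Delta$ for some $j$, on which its output $\hat x$ satisfies $\|d_{SD}(\hat x)\|=2\varepsilon$.

*Proof* Take $x^0=0$, and answer all queries as if $F'\equiv-2\varepsilon\mathbf 1$. Let $w:=8\varepsilon/L$ and $I_i:=[(i-1)w,iw)$ for $i\ge1$. If $\hat x\in I_i$, set $P_i:=0$. Otherwise, let $P_i$ be the orthogonal projector onto the orthogonal complement of the weight vectors queried at points of $I_i$. Then $\sum_i(m-\operatorname{tr}P_i)\le W+m$, so some index $j$ satisfies
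$$\sum_i\big(1-(P_i)_{jj}\big)\le W/m+1.$$

Let $c^i\in[-1,1]^m$ be column $j$ of $P_i$. With $\theta_i$ as in (18), define
$$F(0):=0,\qquad F'(t):=-2\varepsilon\mathbf 1+L\sum_i\theta_i(t)\,c^i.$$
Each component of $F'$ is $L$-Lipschitz, all the answers are correct for $F$, and $F'(\hat x)=-2\varepsilon\mathbf 1$.

Since $Lw^2/4=2\varepsilon w$, the function $F_j$ falls by $2\varepsilon w(1-(P_i)_{jj})$ across $I_i$. It falls by at most $2\varepsilon w$ across any part of $I_i$, and it is nonnegative for $t\le0$. Hence
$$-\inf F_j\le16\varepsilon^2(W/m+2)/L\le\Delta.\qquad\square$$

### 5.2 Methods with function values

Finally, we show that deterministic methods cannot avoid a cost comparable to that of the initial Jacobian in Algorithm 2. The proof uses a resisting oracle of the kind employed for matrix games in [15].

**Proposition 13** Let $T\ge2$ and $m\ge4$. A deterministic method that may evaluate $F$, and that returns an $\varepsilon$-solution on every instance in every dimension, has budget at least $k:=\lfloor m/4\rfloor$.

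*Proof* Suppose otherwise. We may assume that the method makes exactly $k-1$ queries, and we regard its output as query number $k$. Take $n=2k+1$, $x^0=0$ and a unit vector $u$, and set $w_0:=u/\sqrt k$. We will choose vectors so that $u,w_1,\dots,w_k\in\mathbb R^n$ and $\alpha_1,\dots,\alpha_k\in\mathbb R^{2k}$ are two orthonormal families. Define
$$C:=2k^2\sum_{i=1}^k\alpha_i(w_{i-1}-w_i)^\top,\qquad f(x):=2\varepsilon\langle u,x\rangle+\tfrac L2\|x\|^2.$$
The objectives are $F_j^\pm(x):=f(x)\pm2\varepsilon(Cx)_j$ for $j\le2k$, together with $m-4k$ copies of $f$. Since $\psi\ge f\ge-2\varepsilon^2/L\ge-\Delta$, this is an instance.

Let query $t$ be made at $x_t$. Put $\mu_t:=\lambda^+-\lambda^-$ if it is a weighted gradient, and $\mu_t:=0$ otherwise. On receiving it, extend the two families so that $w_t\perp x_1,\dots,x_t$ and $\alpha_t\perp\mu_1,\dots,\mu_t$. The dimensions allow this. The terms of $C$ with $i>t$ contribute to neither $Cx_t$ nor $C^\top\mu_t$, so the answer depends only on vectors already chosen.

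The output $x$ is orthogonal to $w_k$. Therefore
$$2k^{3/2}|\langle u,x\rangle|=\Big|\sum_i\langle\alpha_i,Cx\rangle\Big|\le\sqrt2\,k\,\|Cx\|_\infty.$$
It follows that $\psi(x)=f(x)+2\varepsilon\|Cx\|_\infty\ge\frac L2\|x\|^2$, so (4) forces $x=0$. However, $v:=u+k^{-1/2}\sum_{i=1}^kw_i$ satisfies $Cv=0$ and $\|v\|=\sqrt2$, and hence $J(0)v=2\varepsilon\mathbf 1$. By (6), the point $0$ is not an $\varepsilon$-solution. □

Together with Lemma 9, this gives the deterministic lower bound $\Omega(m+T)$ for $T\ge T_0$. Theorem 8 with $M_0=L$ matches it up to a factor $\log m$ on the term $T$.

## 6 Conclusion

We determined, up to absolute constants, the number of weighted gradients needed to reach an approximate Pareto critical point no worse than the starting point, when $L$ and $\Delta$ are known and function values are unavailable. Deterministic methods cannot improve on the order of steepest descent. Randomization lowers the number of Jacobians from order $\varepsilon^{-2}$ to order $\varepsilon^{-4/3}$, and with function values one Jacobian suffices.

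Three questions remain open. The first is whether the factor $\log m$ in Theorem 8 can be removed. The second is how the cost varies when only a limited number of function values is allowed. The third is whether randomized function-free methods can do better when every objective satisfies $F_j(x^0)-\inf F_j\le\Delta$, since the instances built in Theorem 11 contain objectives that are unbounded below.

## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31(4):502–516, 2015. Translation of the 1959 original.

[2] C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 19:577–593, 1965.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[4] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inform. Theory*, 51(6):2152–2162, 2005.

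[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 66:321–352, 2007.

[6] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In *Algorithmic Learning Theory (ALT)*, 2023.

[7] M. De Santis, G. Eichfelder, and M. Porcelli. Objective-function free multi-objective optimization: rate of convergence and performance of an Adagrad-like algorithm. *arXiv:2602.05893*, 2026.

[8] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *International Conference on Machine Learning (ICML)*, 2023.

[9] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51(3):479–494, 2000.

[10] J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 34(5):949–959, 2019.

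[11] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

[12] M. L. N. Gonçalves, G. N. Grapiglia, and J. G. Melo. An adaptive line-search-free multiobjective gradient method and its iteration-complexity analysis. Preprint.

[13] A. Griewank and A. Walther. *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*. SIAM, second edition, 2008.

[14] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. *arXiv:2601.02347*, 2026.

[15] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. *arXiv:2412.06990*, 2024.

[16] R. J. Kunsch and D. Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. *Adv. Comput. Math.*, 45:3095–3122, 2019.

[17] R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 109(1):101–104, 1994.

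[18] X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. In *International Conference on Machine Learning (ICML)*, 2024.

[19] B. Liu, Y. Feng, P. Stone, and Q. Liu. FAMO: Fast adaptive multitask optimization. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2023.

[20] I. F. D. Oliveira and R. H. C. Takahashi. An incremental descent method for multi-objective optimization. *arXiv:2105.11845*, 2021.

[21] P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. *arXiv:2509.13550*, 2025.

[22] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[23] Q. Zhang, P. Xiao, S. Zou, and K. Ji. MGDA converges under generalized smoothness, provably. *arXiv:2405.19440*, 2024.
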